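# Identifying k Congested Links in Undirected Networks with O(ν√k) Simple Probe Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many end-to-end probes are needed to estimate the delays of k congested links. The network is undirected, has ν nodes, and has an arbitrary set of boundary nodes. A probe may follow any simple path between boundary nodes, and measurements are noiseless. We prove that some O(ν√k) paths distinguish every pair of k-sparse delay vectors that all paths together distinguish. If ℓ1 minimization recovers all k-sparse vectors from all paths, it also recovers them, stably, from the selected ones. No assumption on degrees, connectivity or mixing is made. For k ≤ ν², the bound is optimal in the worst case up to a constant factor. When the set of all paths determines every link delay, the selection can be made in randomized polynomial time.**

## I. Introduction

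Network tomography infers the delays of internal links from probes exchanged between boundary nodes. Delays add along a path, so the measurements are

$$\mathbf y=\mathbf R\mathbf x, \tag{1}$$

where $\mathbf x$ lists the $n$ link delays and $\mathbf R$ is the binary routing matrix. Determining an arbitrary $\mathbf x$ takes $n$ probes, which can be quadratic in the number $\nu$ of nodes. When only $k$ links are congested, one hopes to use far fewer.

Firooz and Roy [1] related this question to expander graphs. They gave an expansion condition for recovering one congested link by linear programming, and formulated the selection of few paths as an integer program. They left $k>1$ for future work, and their sequel [2] treats it for a routing matrix that is already given. Neither paper bounds the number of paths that a network needs.

Other work on this question falls into three groups.

- **Full identification.** Ma et al. characterized the networks in which simple boundary-to-boundary paths determine all delays [3], and constructed $n$ such paths in polynomial time [4]. Sparsity is not used.
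- **Compressed sensing on graphs.** Xu, Mallada and Tang [5] use $O(k\log n)$ random walks in sufficiently connected, rapidly mixing graphs. Other designs measure connected subgraphs [6] or traverse links repeatedly [7]. These measurements need not be simple paths.
- **Separating path systems.** Bonamy et al. [8] proved that every graph has $19\nu$ simple paths such that, for any distinct edges $e,e'$, some path contains $e$ but not $e'$. The constant has since been lowered to $7.75$ [9]. Such a system identifies one congested link, provided that probes may start and end at every node.

We determine the worst-case number of simple paths, up to a constant factor, for every $k$ and with prescribed boundary nodes. The contributions are as follows.

- In every undirected network, $O(\nu\sqrt k)$ simple end-to-end paths preserve all distinctions between $k$-sparse delay vectors. They also preserve recovery by linear programming whenever the set of all paths permits it (Theorem 8). In particular, $O(\nu)$ probes suffice for each fixed $k$.
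- Some fully identifiable networks need $\Omega(\nu\min\{\sqrt k,\nu\})$ probes, for any decoder and even for nonnegative delays (Theorem 9).
- As the main tool, we construct constant-degree expanders on a square grid whose measurements are increasing sequences of grid points (Theorem 1).

From [8] we borrow the plan of applying Pósa rotations [11] and then routing paths through monotone matchings of chords. Separation by cycles is studied in [10]. The four-path identity in Eq. (10) extends one used for a single link in [3].

### A. Model and definitions

A network is a simple undirected graph $G(V,E)$ with a set $B\subseteq V$ of boundary nodes. We write $\nu=|V|$, $n=|E|$ and $[m]=\{0,\dots,m-1\}$. A *probe* is a simple path whose ends are distinct boundary nodes. It may pass through other boundary nodes. The set of all probes is $\mathcal P$, and we are free to select any of them.

For $\mathcal Q\subseteq\mathcal P$, let $\mathbf R_{\mathcal Q}$ be the routing matrix of $\mathcal Q$. A *null vector* of $\mathcal Q$ is an element of $\ker\mathbf R_{\mathcal Q}$. The network is *fully identifiable* if $\mathcal P$ has no nonzero null vector. For $S\subseteq E$, the vector $\mathbf w_S$ agrees with $\mathbf w$ on $S$ and is zero elsewhere, and $\mathbf w(S)=\sum_{e\in S}w_e$.

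As in [1], the estimate $\hat{\mathbf x}$ is any solution of the linear program

$$\min\|\mathbf z\|_1\quad\text{s.t.}\quad \mathbf R_{\mathcal Q}\mathbf z=\mathbf R_{\mathcal Q}\mathbf x. \tag{2}$$

**Definition 1.** *Let $\alpha_k(\mathcal Q)$ be the least $\alpha\ge0$ such that $\|\mathbf w_S\|_1\le\alpha\|\mathbf w\|_1$ for every null vector $\mathbf w$ of $\mathcal Q$ and every $|S|\le k$. The network is $k$-identifiable from $\mathcal Q$ if $\alpha_k(\mathcal Q)<1/2$.*

This is the null space property. It holds exactly when Eq. (2) recovers every $k$-sparse real vector [13, Ch. 4]. It also gives, for all $\mathbf x$ and all $|S|\le k$,

$$\|\hat{\mathbf x}-\mathbf x\|_1\le\frac{2}{1-2\alpha_k(\mathcal Q)}\,\|\mathbf x_{S^c}\|_1 . \tag{3}$$

Indeed, $\mathbf w=\hat{\mathbf x}-\mathbf x$ is a null vector, and $\|\hat{\mathbf x}\|_1\le\|\mathbf x\|_1$ implies $\|\mathbf w\|_1\le2\|\mathbf w_S\|_1+2\|\mathbf x_{S^c}\|_1$. Thus the error vanishes with the delay of the uncongested links, as required in [1].

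Section II constructs the expanders. Section III realizes their measurements by probes and proves the main theorems. Section IV concludes.

## II. Expander Graphs with Monotone Rows

### A. Expanders and chains

We describe a bipartite graph by a set of *points* and an indexed family of subsets of the points, called *rows*. Let $\Gamma(T)$ be the set of rows that meet a set $T$ of points.

**Definition 2.** *The graph is an $(s,d,\epsilon)$-expander if every point lies in exactly $d$ rows and $|\Gamma(T)|\ge(1-\epsilon)d|T|$ whenever $|T|\le s$.*

We use the following result of Berinde et al. [14, Sec. 3]. If $\mathbf w$ sums to zero on every row of a $(2k,d,\epsilon)$-expander with $\epsilon<1/2$, then

$$\|\mathbf w_S\|_1\le\frac{2\epsilon}{1-2\epsilon}\|\mathbf w\|_1\qquad\text{for all }|S|\le k. \tag{4}$$

A *chain* in a grid is a possibly empty set of points $(i_1,j_1),\dots,(i_t,j_t)$ with $i_1<\dots<i_t$ and $j_1<\dots<j_t$. Chains are the sets that probes will be able to measure.

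**Theorem 1.** *For every integer $d>200$ there is a constant $c_d$ with the following property. Let $\sigma\ge1$ be an integer and $u\ge 1$ a power of two. On the disjoint union of $u$ copies of $[\sigma u]\times[\sigma u]$ there is a $(\sigma^2,d,200/d)$-expander with at most $c_du\sigma^2$ rows, each of which meets each copy in a chain.*

*For fixed $d$, a randomized construction takes time polynomial in $\sigma$ and $u$. For each $\sigma$, it succeeds for all $u$ simultaneously with probability at least $0.99$.*

Parallel lines in $d$ fixed directions cannot serve as the rows. Taking successive differences of a point mass in those directions gives a null vector with at most $2^d$ nonzero entries. We therefore reconnect the chains at random on a rapidly growing sequence of scales.

### B. Construction

Put $K=\sigma^2$. Let $\Lambda_0$ be the least power of two that is at least $d^2$, and set

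$$\Lambda_{\ell+1}=\Lambda_\ell^2,\qquad W_\ell=\Lambda_\ell/\Lambda_0,\qquad L_\ell=W_\ell^4 .$$

Then $W_0=L_0=1$, $W_{\ell+1}=\Lambda_\ell W_\ell=\Lambda_0W_\ell^2$ and $L_{\ell+1}=\Lambda_\ell^4L_\ell$.

We define a graph $A_\ell$ on the points $\Omega_\ell=[L_\ell]\times[W_\ell]\times[K]$. Its rows form $d$ *layers* of $K\Lambda_\ell$ rows each, and every point lies in one row of each layer. Rows may be empty. In $A_0$, the $K$ points lie in distinct rows of each layer.

To define $A_{\ell+1}$, tile $\Omega_{\ell+1}$ by $\Lambda_\ell^4\times\Lambda_\ell$ translates of $\Omega_\ell$, called *cells*, and place a copy of $A_\ell$ on each cell. The $\Lambda_\ell^4$ cells with the same range of second coordinates form a *band*. Give each band its own $K\Lambda_\ell$ new rows in each layer.

For each cell and each layer, independently choose a uniformly random bijection from the cell's rows in that layer to its band's rows in that layer. A new row is the union of the rows mapped to it.

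A suitable shear turns all rows into chains. Write an integer $x\ge0$ as $\sum_\ell x_\ell L_\ell$ with $0\le x_\ell<\Lambda_\ell^4$, and define recursively

$$f(x)=\sum_\ell x_\ell Y_\ell,\qquad Y_\ell=f(L_\ell-1)+W_\ell .$$

The maximum of $f$ on $[L_\ell]$ is $f(L_\ell-1)$. Induction gives $Y_\ell/L_\ell\le\sum_{i\le\ell}W_i^{-3}\le2$, so $0\le f(x)\le2x$. All radices are powers of two, so for every power of two $u$,

$$f(cu+x)=f(cu)+f(x)\qquad(c\in\mathbb Z_{\ge0},\ x\in[u]). \tag{5}$$

**Lemma 2.** *If distinct points $(x,z,\tau)$ and $(x',z',\tau')$ share a row of $A_\ell$, then $x\ne x'$. If moreover $x<x'$, then $f(x)+z<f(x')+z'$.*

*Proof.* The claim is vacuous for $A_0$. Consider two points in a row of $A_{\ell+1}$. If they lie in one cell, use induction and Eq. (5). Otherwise they lie in one band, say in cells with corners $(jL_\ell,rW_\ell)$ and $(j'L_\ell,rW_\ell)$, where $j<j'$. Then $x<x'$, and

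$$f(x)+z<jY_\ell+f(L_\ell-1)+(r+1)W_\ell=(j+1)Y_\ell+rW_\ell\le f(x')+z' .\qquad\blacksquare$$

### C. Expansion

The number of levels is unbounded, so we cannot afford a fixed loss of expansion at each level. The next proof avoids such a loss by also controlling how many sets come close to failing.

**Lemma 3.** *With probability at least $0.99$, every $A_\ell$ is a $(K,d,200/d)$-expander.*

*Proof.* Put $D_\ell=200-100\cdot2^{-\ell}$. For $T\subseteq\Omega_\ell$ and $1\le p\le K$, define

$$\Delta_\ell(T)=|\Gamma(T)|-(d-D_\ell)|T|,\qquad \Xi_\ell(p)=\big(K\Lambda_\ell^{12}/p\big)^{1/100}.$$

Throughout the proof, $T$ ranges over sets with $1\le|T|\le K$. We maintain two properties:

$$\text{(i) }\ \Delta_\ell(T)\ge100\ \text{ for all }T,\qquad\text{(ii) }\ \sum_T\Xi_\ell(|T|)^{-\Delta_\ell(T)}\le1. \tag{6}$$

Property (i) implies the required expansion. At level $0$ we have $\Delta_0(T)=100|T|$. The sum in (ii) is then at most $\sum_{p\ge1}(e/\Lambda_0^{12})^p\le1$, because $\binom Kp\le(eK/p)^p$.

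Fix an $A_\ell$ satisfying Eq. (6). Write $\Lambda=\Lambda_\ell$ and $\gamma=25\cdot2^{-\ell}$. Then $D_{\ell+1}-D_\ell=2\gamma$. Since $\sqrt\Lambda\ge d^{2^\ell}\ge 2^\ell d$, we also have

$$200/\Lambda\le 2d/\sqrt\Lambda\le\gamma .$$

Let $T\subseteq\Omega_{\ell+1}$ have size $p$. Let $T_1,\dots,T_r$ be its nonempty intersections with cells, regarded as sets in $A_\ell$. Write $p_m=|T_m|$ and $\delta_m=\Delta_\ell(T_m)$, so that $100\le\delta_m\le200p_m$. Define

$$\xi=\sum_m|\Gamma(T_m)|-|\Gamma(T)|,\qquad \beta(T)=\sum_m\delta_m+\gamma p .$$

Here $\xi$ counts the new collisions, and $\beta(T)$ is not random. By definition,

$$\Delta_{\ell+1}(T)=\beta(T)-(\xi-\gamma p). \tag{7}$$

*Step 1: new collisions are unlikely.* Reveal, one at a time, the images of the cell rows that meet $T$. There are at most $p$ of them in each layer. Given the past, each image is uniform on at least $K\Lambda-p\ge K\Lambda/2$ rows. It therefore repeats an earlier image with probability at most $2p/(K\Lambda)$. With $\zeta=K\sqrt\Lambda/p\ge e$, we get

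$$\mathbb E\,\zeta^{\xi}\le(1+2/\sqrt\Lambda)^{dp}\le e^{\gamma p}\le\zeta^{\gamma p}.$$

Thus $\mathbb E\,\zeta^{\xi-\gamma p}\le1$. Note also that $1\le\Xi_{\ell+1}(p)\le\sqrt\zeta$. Jensen's inequality and Eq. (7) give

$$\mathbb E\,\Xi_{\ell+1}(p)^{-\Delta_{\ell+1}(T)}\le\Xi_{\ell+1}(p)^{-\beta(T)}. \tag{8}$$

If $r=1$, then $\xi=0$ and $T$ satisfies (i). If $r\ge2$, then $\beta(T)\ge200$, so a violation of (i) forces $\xi-\gamma p>\beta(T)/2$. By Markov's inequality,

$$\Pr[\Delta_{\ell+1}(T)<100]\le\zeta^{-\beta(T)/2}\le\Xi_{\ell+1}(p)^{-\beta(T)}. \tag{9}$$

*Step 2: summing over $T$.* Using $1\le\delta_m/100\le2p_m$ and $y\le e^y$, we obtain

$$\begin{aligned}
\Xi_{\ell+1}(p)^{-\delta_m}&=\Xi_\ell(p_m)^{-\delta_m}\,\Lambda^{-6\delta_m/100}\Big(\frac{p}{\Lambda^6p_m}\Big)^{\delta_m/100}\\
&\le\Xi_\ell(p_m)^{-\delta_m}\,\Lambda^{-6}\,e^{2p/\Lambda^6}.
\end{aligned}$$

There are $\Lambda^5$ cells, so the exponential factors multiply to at most $e^{2p/\Lambda}$. They are cancelled by $\Xi_{\ell+1}(p)^{-\gamma p}\le e^{-\gamma p/100}\le e^{-2p/\Lambda}$. Hence

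$$\Xi_{\ell+1}(p)^{-\beta(T)}\le\prod_{m=1}^r\Lambda^{-6}\,\Xi_\ell(p_m)^{-\delta_m}.$$

Summing cell by cell and using (ii) gives

$$\sum_T\Xi_{\ell+1}(|T|)^{-\beta(T)}\le(1+\Lambda^{-6})^{\Lambda^5}-1\le2/\Lambda .$$

By Eq. (9), property (i) fails at level $\ell+1$ with probability at most $2/\Lambda$. By Eq. (8) and Markov's inequality, the same holds for (ii). The total failure probability is at most $\sum_\ell4/\Lambda_\ell\le8/\Lambda_0<0.01$. $\blacksquare$

*Proof of Theorem 1.* Let $\ell$ be the largest level with $W_\ell\le u$. Then $\Lambda_0W_\ell^2>u$, so $L_\ell>u^2/\Lambda_0^2$. Cover $[u^2]\times[3u]\times[K]$ by aligned translates of $\Omega_\ell$. At most $3\Lambda_0^2u/W_\ell$ translates are needed.

Put a copy of $A_\ell$, with its own rows, on each translate. By Lemma 3 this is a $(K,d,200/d)$-expander, and it has at most $3d\Lambda_0^3uK$ rows. By Eq. (5), the conclusion of Lemma 2 holds for all its rows.

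For a point $(i,j)$ of copy $c\in[u]$, let $\bar i=\lfloor i/\sigma\rfloor$ and $\bar j=\lfloor j/\sigma\rfloor$. Map it to

$$x=cu+\bar i,\qquad z=\bar j-f(\bar i)+2u,\qquad \tau=\sigma(i\bmod\sigma)+(j\bmod\sigma).$$

This map is injective, and $z\in[3u]$. Restrict the expander to its image. By Eq. (5), $f(x)+z=f(cu)+2u+\bar j$. Lemma 2 now shows that every row meets every copy in a chain.

Finally, $A_\ell$ has at most $Ku^5$ points, and one sequence $A_0,A_1,\dots$ serves all $u$. This gives the algorithmic claim. $\blacksquare$

## III. Minimum Path Selection

Fix $\theta\in(0,1/2)$ and $k\ge1$, and put $\sigma=\lceil\sqrt{2k}\rceil$. Call a vector *flat* if $\|\mathbf w_S\|_1\le\theta\|\mathbf w\|_1$ for all $|S|\le k$. A sum of flat vectors with disjoint supports is flat.

Fix $d>400$ so that $\epsilon=200/d$ satisfies $2\epsilon/(1-2\epsilon)\le\theta$. By Eq. (4), a vector that sums to zero on all rows of an expander from Theorem 1 is flat. Implied constants below depend only on $\theta$.

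We first express almost all links as chords of cycles. We then measure most chords through Theorem 1, and handle the remaining links by a basis of probes.

### A. Covering the network by cycles and chords

A link is *live* if it lies on a probe. *Leads* of a subgraph $J$ are two disjoint paths, possibly of length zero, that start in $B$ and meet $J$ exactly in their last nodes $a$ and $b$. The leads extend any simple $a$–$b$ path $P$ on the nodes of $J$ to a probe $\hat P$.

**Lemma 4.** *Every 2-connected subgraph that contains a live link has leads.*

*Proof.* Add a new node adjacent to all of $B$. A live link lies on a cycle through the new node. Hence the subgraph and the new node lie in one 2-connected block. By Menger's theorem, there are two paths from the new node to the subgraph that share only the new node and meet the subgraph only at their ends. Delete the new node. $\blacksquare$

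For a set $H$ of links, let $V(H)$ be the set of their end nodes. The next lemma is a cycle version of the decomposition in [8]. It combines Pósa's argument [11] with an extremal lollipop, as used in [12].

**Lemma 5.** *The edges of any graph on $\nu$ nodes can be partitioned into a set of at most $\nu$ edges and sets $H_1,\dots,H_t$ such that each $V(H_i)$ lies on a cycle $C_i$ of the graph and $\sum_i|V(H_i)|\le3\nu$.*

*Proof.* Use induction on $\nu$. If some node has degree at most one, delete it and put its edge, if any, in the first set.

Otherwise, choose a path $v_1\dots v_m$ and an edge $v_jv_m$ with $j\le m-2$. Make $m$ as large as possible, and then $j$ as small as possible. Every maximal path admits such an edge, so our path is a longest path. Let $P=v_j\dots v_m$, and let $C$ be the cycle $P+v_mv_j$.

Suppose $Q$ is a path on the node set $V(C)$ from $v_j$ to $v$, and $y\in V(C)$ is adjacent to $v$. Let $y^+$ follow $y$ on $Q$. If $y^+\ne v$, the *rotation* $Q-yy^++yv$ is a path on $V(C)$ from $v_j$ to $y^+$. Starting from $P$, store one path for each new last node obtained by rotating a stored path, until no new last node appears. Let $U$ be the set of last nodes.

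All neighbors of $U$ lie on $C$. To see this, prefix a stored path with $v_1\dots v_j$. A neighbor of its last node outside $C$ would increase $m$ or decrease $j$.

Let $y$ be a neighbor of $v\in U$, and let $Q$ be the stored path ending at $v$. Suppose that neither $y$ nor any neighbor of $y$ on $P$ is in $U$. Each rotation removes an edge with an end in $U$, so $y$ has the same neighbors on $Q$ as on $P$. But its successor on $Q$ is in $U$, a contradiction.

The set $H$ of edges meeting $U$ therefore satisfies $V(H)\subseteq V(C)$ and $|V(H)|\le3|U|$. Take $H$ as one part, delete $U$, and apply induction. $\blacksquare$

The proof gives a polynomial-time algorithm. Start from any maximal path, and restart whenever a stored path yields a larger $m$ or, for the same $m$, a smaller $j$. There are at most $\nu^2$ restarts per part.

### B. Measuring the chords

**Lemma 6.** *Let $C$ be a cycle of live links. Let $H$ be a set of links with $V(H)\subseteq V(C)$, and put $h=|V(H)|$. There is a set $H^0\subseteq H$ of $O(h\sigma)$ links with the following property. For every $X\subseteq H\setminus H^0$, there is a set of $O(h\sigma)$ probes such that $\mathbf w_X$ is flat for each of its null vectors $\mathbf w$.*

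*Proof.* If $h\le\sigma$, take $H^0=H$. Assume now that $h>\sigma$.

Take leads of $C$ ending at $a$ and $b$, and let $P_1,P_2$ be the two arcs of $C$ from $a$ to $b$. Select $\hat P_1$ and $\hat P_2$. Put into $H^0$ the at most $3h$ links of $H$ that lie on $C$ or meet $\{a,b\}$. Every other link of $H$ is a chord between the two arcs or a chord within one arc.

In the identities below, a set of links stands for its indicator vector. The vector $\mathbf w$ is any null vector of the selected probes.

*1) Chords between the arcs.* On each arc, number the interior nodes that belong to $V(H)$ by $0,1,\dots$ in the direction from $a$ to $b$. A chord between the arcs becomes a point of $[h]\times[h]$.

Let $M$ be a chain of such chords. For $r=1,2$, let $Z_r$ start at $a$ along $P_r$, move toward $b$, and change arcs through each chord of $M$ in turn. Both are simple $a$–$b$ paths. Both use all of $M$, and they use complementary parts of $C$. Therefore

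$$\hat Z_1+\hat Z_2-\hat P_1-\hat P_2=2M. \tag{10}$$

Choose a power of two $u$ with $h\le\sigma u<2h$, and use one copy of the grid in Theorem 1. For each row, let $M$ be the set of chords of $X$ in that row, and select $\hat Z_1$ and $\hat Z_2$. This takes $O(u\sigma^2)=O(h\sigma)$ probes. By Eq. (10), $\mathbf w(M)=0$ for every row. So $\mathbf w$ is flat on this part of $X$.

*2) Calibrating one arc.* Let $P$ be either arc, numbered as above. Write its chords in $H$ as pairs $(i,j)$ with $i<j$, and let $P[i,j]$ be the subpath between nodes $i$ and $j$.

Two chords $e=(i,j)$ and $e'=(i',j')$ *cross* if $i<i'<j<j'$. Let $P_e$ be $P$ with $P[i,j]$ replaced by $e$, and define $P_{e'}$ likewise. Let $P_{e,e'}$ follow $P$ to $i$, take $e$ to $j$, go back along $P$ to $i'$, take $e'$ to $j'$, and continue to $b$. Then

$$\hat P+\hat P_{e,e'}-\hat P_e-\hat P_{e'}=2P[i',j]. \tag{11}$$

Form an auxiliary graph on the numbered nodes by joining $i'$ to $j$ for each crossing pair. Write $\sim$ for the relation of lying in the same component. For each edge of a spanning forest, select the probes of one corresponding identity (11). This takes at most $3h$ further probes. The quantity $\mathbf w(P[a,i])$ is now constant on each component, so

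$$\mathbf w(P[i,j])=0\quad\text{whenever } i\sim j. \tag{12}$$

Call a chord $(i,j)$ *balanced* if $i\sim j$. Three pairwise crossing chords have ends $i_1<i_2<i_3<j_1<j_2<j_3$. Then $i_2\sim j_1\sim i_3\sim j_2$, so the middle chord is balanced. Hence no three unbalanced chords cross pairwise.

By the theorem of Capoyleas and Pach [15], a graph on at most $h$ points in convex position with no three pairwise crossing edges has at most $4h$ edges. So there are at most $4h$ unbalanced chords, and we put them into $H^0$. We also put into $H^0$ the at most $h\sigma$ chords with $\lfloor i/\sigma\rfloor=\lfloor j/\sigma\rfloor$.

*3) Chords within one arc.* For a remaining chord $(i,j)$, consider the highest binary digit in which $\lfloor i/\sigma\rfloor$ and $\lfloor j/\sigma\rfloor$ differ. It determines a unique power of two $u$ and integer $c\ge0$ with

$$i\in I=[2c\sigma u,(2c+1)\sigma u),\qquad j\in I'=[(2c+1)\sigma u,(2c+2)\sigma u).$$

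Call $I\times I'$ a *box of scale $u$*. Only scales with $\sigma u<h$ occur. At each scale at most $h/(\sigma u)$ boxes contain chords, and their intervals $I\cup I'$ are disjoint.

Divide these boxes into at most $h/(\sigma u^2)+1$ batches of at most $u$ boxes each. Apply Theorem 1 to each batch, with the boxes as copies of the grid. Summing over the scales, the number of rows is at most

$$\sum_u\Big(\frac{h}{\sigma u^2}+1\Big)c_du\sigma^2=c_d\sum_u\Big(\frac{h\sigma}{u}+u\sigma^2\Big)\le4c_dh\sigma .$$

Let $M$ be the set of chords of $X$ in one row. We show that two probes force $\mathbf w(M)=0$.

Suppose first that $M$ meets each box in an empty or odd chain. A nonempty chain has ends $i_1<\dots<i_t<j_1<\dots<j_t$. Its chords are balanced and cross pairwise, so all these ends lie in one component. Replace $P[i_1,j_t]$ by

$$i_1\to j_1\leadsto j_2\to i_2\leadsto i_3\to j_3\leadsto\cdots\leadsto i_t\to j_t,$$

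where $\to$ is a chord and $\leadsto$ follows $P$. Since $t$ is odd, this is a simple path from $i_1$ to $j_t$ on nodes of $P[i_1,j_t]$.

The replacements in different boxes are disjoint, so together they give a simple $a$–$b$ path $Z$. Select $\hat Z$. By Eq. (12), all the subpaths of $P$ that were removed or inserted have weight zero. Hence

$$\mathbf w(M)=\mathbf w(\hat Z)-\mathbf w(\hat P)=0 .$$

For a general $M$, move one chord from each nonempty even chain into a second set. Both resulting sets have the form just treated, so two probes suffice.

It follows that $\mathbf w$ is flat on the chords of $X$ in each batch. The batches of both arcs, together with the chords between the arcs, partition $X$. Thus $\mathbf w_X$ is flat. $\blacksquare$

### C. The remaining links

The links left over by Lemma 6 are few enough to be handled by a basis of probes. To preserve the error bound, these probes should avoid the compressed links. The next lemma arranges this at the cost of $O(\nu)$ more links.

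We use two classical facts. A graph of average degree at least $4c$ has a $c$-connected subgraph, and the usual inductive proof finds one in polynomial time [16]. A $10t$-connected graph is $t$-linked, meaning that any $t$ disjoint pairs of nodes can be joined by disjoint paths [17]. The second fact has the following consequence.

**(L)** *In a 50-connected graph, let $Z$ be a set of at most four nodes, and prescribe at most four pairs of distinct nodes of $Z$. The pairs can be joined by paths whose interiors are nonempty, pairwise disjoint, and disjoint from $Z$.*

To see this, choose distinct neighbors outside $Z$ for the at most eight path ends. Then link these neighbors in the 46-connected graph obtained by deleting $Z$.

**Lemma 7.** *For every $E_0\subseteq E$ there is a set $F$ with $E_0\subseteq F\subseteq E$ such that:*

1. *all links of $E\setminus F$ are live in $G$;*
2. *the probes contained in $F$ span a space of dimension at most $|E_0|+120\nu$;*
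3. *a vector supported on $F$ that is null for the probes contained in $F$ is null for $\mathcal P$.*

*Proof.* Start with $G'=G$. Suppose that at least $120\nu$ links outside $E_0$ are live in $G'$. These links contain a 60-connected subgraph $J$. By Lemma 4, $J$ has leads in $G'$, ending at $a$ and $b$, say. Put $J'=J-\{a,b\}$, and choose any link $e$ of $J'$.

We claim that a vector $\mathbf w$ supported on $G'-e$ and null for the probes of $G'-e$ is also null for the probes of $G'$.

First let $xy\ne e$ be a link of $J'$. By (L), $J-e$ contains a cycle through $a,x,b,y$, in this order, of which $xy$ is a chord. Eq. (10) with $M=\{xy\}$ gives $w_{xy}=0$. Since $w_e=0$, the vector $\mathbf w$ vanishes on all links of $J'$.

Now let $P$ be a probe of $G'$ through $e$. Let $x$ and $y$ be its first and last nodes in $J'$, which are distinct. Let $P_0$ consist of its parts before $x$ and after $y$. Joining $x$ to $y$ inside $J'-e$ gives a probe of $G'-e$, so $\mathbf w(P_0)=0$.

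Cut the part of $P$ between $x$ and $y$ at all nodes of $J'$. A piece that is a link of $J'$ has weight zero. Let $Q$ be any other piece, running from $x'$ to $y'$. By (L), there are disjoint paths in $J'-e$ from $x$ to $x'$ and from $y'$ to $y$, where a path is trivial if its ends coincide. Together with $P_0$ and $Q$, they form a probe of $G'-e$. Thus $\mathbf w(Q)=0$. Summing over the pieces gives $\mathbf w(P)=0$, which proves the claim.

Delete $e$, and repeat for as long as possible. Let $F$ be the final set of links. Each deleted link was live, which gives (1). Fewer than $|E_0|+120\nu$ links are live at the end, which gives (2). Applying the claim to the deletions in reverse order gives (3). $\blacksquare$

### D. Minimum paths for k-identifiability

**Theorem 8.** *For every $\theta\in(0,1/2)$ there is a constant $C_\theta$ with the following property. For every network with $\nu$ nodes and every $k\ge1$, there is a set $\mathcal Q$ of at most $C_\theta\,\nu\sqrt k$ probes such that:*

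*(a) $\alpha_k(\mathcal Q)\le\max\{\alpha_k(\mathcal P),\theta\}$. In particular, a network that is $k$-identifiable from any set of probes is $k$-identifiable from $\mathcal Q$.*

*(b) If $\mathbf x,\mathbf x'$ are $k$-sparse and $\mathbf R_{\mathcal Q}\mathbf x=\mathbf R_{\mathcal Q}\mathbf x'$, then $\mathbf R_{\mathcal P}\mathbf x=\mathbf R_{\mathcal P}\mathbf x'$.*

*For fixed $\theta$ and fully identifiable networks, a randomized polynomial-time algorithm finds such a set with probability at least $0.99$.*

*Proof.* If $k>n$, take a basis of $\mathcal P$, which has at most $n\le\nu\sqrt k$ elements. Assume now that $k\le n$.

Apply Lemma 5 to the graph of live links, and apply Lemma 6 to each pair $(C_i,H_i)$. Let $E_0$ consist of the at most $\nu$ links set aside in Lemma 5 and all the sets $H_i^0$. Since $\sum_i|V(H_i)|\le3\nu$, we have $|E_0|=O(\nu\sigma)$.

Take $F$ from Lemma 7, and put $X=E\setminus F$. The sets $X_i=X\cap H_i$ partition $X$, and $X_i\subseteq H_i\setminus H_i^0$. Let $\mathcal Q$ consist of

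- the probes given by Lemma 6 for each $X_i$, and
- a basis chosen from the probes contained in $F$.

Then $|\mathcal Q|=O(\nu\sigma)=O(\nu\sqrt k)$.

Let $\mathbf w$ be a null vector of $\mathcal Q$. By Lemma 6, each $\mathbf w_{X_i}$ is flat, and hence so is $\mathbf w_X$. The basis probes use only links of $F$, so $\mathbf w_F$ is null for all probes contained in $F$. By Lemma 7, $\mathbf w_F$ is null for $\mathcal P$. Therefore, for $|S|\le k$,

$$\|\mathbf w_S\|_1\le\alpha_k(\mathcal P)\|\mathbf w_F\|_1+\theta\|\mathbf w_X\|_1\le\max\{\alpha_k(\mathcal P),\theta\}\,\|\mathbf w\|_1 .$$

This proves (a), since adding probes cannot increase $\alpha_k$.

For (b), take $\mathbf w=\mathbf x-\mathbf x'$. The flat vector $\mathbf w_X$ has at most $2k$ nonzero entries, so $\|\mathbf w_X\|_1\le2\theta\|\mathbf w_X\|_1$. Thus $\mathbf w_X=\mathbf 0$, and $\mathbf w=\mathbf w_F$ is null for $\mathcal P$.

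It remains to consider the running time. Live links are found from the blocks of the enlarged graph in Lemma 4, and the constructions in Lemmas 4–7 take polynomial time. All expanders use the same $\sigma$, so they are simultaneously correct with probability at least $0.99$.

The only other step is finding the basis. If $G$ is fully identifiable, then so is the network with link set $F$, by Lemma 7. In a fully identifiable network, the algorithm of [4], applied to each component, finds a basis of probes in polynomial time. $\blacksquare$

For example, take a fully identifiable network and $\theta=1/4$. By Eq. (3), $O(\nu\sqrt k)$ probes give

$$\|\hat{\mathbf x}-\mathbf x\|_1\le4\min_{|S|\le k}\|\mathbf x_{S^c}\|_1\qquad\text{for every }\mathbf x .$$

The next theorem shows that the order $\nu\sqrt k$ cannot be improved.

**Theorem 9.** *For all $\nu\ge5$ and $k\ge1$, there is a fully identifiable network with $\nu$ nodes in which any set of probes that distinguishes all nonnegative $k$-sparse vectors has size at least*

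$$\tfrac18(\nu-3)\min\{\lfloor\sqrt k\rfloor,\nu-4\}.$$

*Proof.* Put $q=1+\min\{\lfloor\sqrt k\rfloor,\nu-4\}$, so that $\binom q2\le k$. Take three boundary nodes, and join each of them to all $\nu-3$ other nodes. On those other nodes, place $g=\lfloor(\nu-3)/q\rfloor$ disjoint cliques of order $q$. Note that $g\ge(\nu-3)/(2q)$.

The three two-link probes through an interior node determine its three links to the boundary. A three-link probe then determines each clique link. So the network is fully identifiable.

Suppose that fewer than $\binom q2$ selected probes use links of some clique. Then a nonzero null vector is supported on that clique. Its positive and negative parts are distinct nonnegative $k$-sparse vectors with equal measurements. Hence each clique must be used by at least $\binom q2$ probes.

Deleting the boundary nodes from a probe leaves at most two subpaths, so a probe uses at most two cliques. The number of probes is therefore at least $\frac g2\binom q2\ge(\nu-3)(q-1)/8$. $\blacksquare$

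A basis of $\mathcal P$ always has fewer than $\nu^2$ elements, so the two theorems combine as follows.

**Corollary 10.** *Let $\nu\ge5$ and $k\ge1$. Over all networks with $\nu$ nodes that are $k$-identifiable from $\mathcal P$, the largest value of the minimum number of probes needed for $k$-identifiability is*

$$\Theta\big(\nu\min\{\sqrt k,\nu\}\big),$$

*with absolute implied constants.*

## IV. Conclusion

When simple end-to-end paths can be chosen freely in an undirected network, $O(\sqrt k)$ probes per node preserve $k$-identifiability. For $k\le\nu^2$, some networks need that many. This determines the worst-case order of the minimum number of paths asked for in [1], for every $k$. No such saving is possible for directed networks in general: if a balanced complete bipartite graph is oriented from one side to the other, each directed path has only one link.

The constant $C_\theta$ is large, and we have not tried to optimize it. The bound improves on a basis of probes only when the average degree exceeds a constant multiple of $\sqrt k$. Our error bound allows small delays on uncongested links, but it does not cover noise in the measurements. Handling such noise, and approaching the optimum of each individual network, remain open.
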